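\documentclass{article}

\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Et}{\widetilde{\mathbb E}}
\newcommand{\Pt}{\widetilde{\mathbb P}}
\newcommand{\F}{\mathcal F}
\newcommand{\C}{\mathcal C}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The price of decarbonization\\ in a mean-field financial market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far green investors can reduce emissions, and at what cost, in the mean-field game of Lavigne and Tankov, where a continuum of firms adapts its emissions to prices formed in a complete market. The coefficients are general adapted processes subject to boundedness and moment conditions. Let $\pi$ be the probability of the scenarios in which policy and technology, if foreseen, would meet a given emission target by themselves. For a quadratic emission penalty, the least expected trading loss at which green investors bring expected emissions down to this target is the market share of the other investors divided by $\pi$. This holds up to constants, an arbitrarily small power of $\pi$ and an arbitrarily small relative change of the target, and the lower bound is valid whatever the green investors' preferences. In the lognormal example of Lavigne and Tankov, we find the exact asymptotic emission curve as the environmental concern $\lambda$ grows. When policy is uncertain, expected total emissions decay like $(\ln\lambda)^{-1/2}$, against $\lambda^{-1}$ without the feedback of production on prices. In the same example, trend-adjusted expected emissions cannot fall unless the green share times $\lambda$ exceeds the volatility of policy.
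\end{abstract}

\section{Introduction}

Investors who care about the climate hope that their trades will move asset prices, and that the new prices will lead firms to emit less. Whether this hope is justified depends on two questions: how large a reduction can be obtained in this way, and how much money must be given up to obtain it. Lavigne and Tankov \cite{LT} built a dynamic model in which these questions can be asked precisely. A continuum of firms keeps adjusting its emissions to a stochastic carbon penalty and to share prices, which are set by regular and green investors with different beliefs. They proved that the equilibrium exists and is unique, and explored the effect of green investors by simulation.

Here we answer both questions in that model. Each realization of the common noise is a scenario for policy and technology. Let $\Psi^\circ$ be the total emissions that would occur if this scenario were announced in advance, and call $\pi(\eps)=\Pp[\Psi^\circ\le\eps]$ the \emph{credibility} of the target $\eps$. This quantity is computed from the coefficients alone, without solving the game. Our main result says that, when the penalty is quadratic and green investors own a fraction $\rho$ of the market,
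\begin{equation}\label{eq:law}
\text{least expected loss needed to reach the target }\eps\ \approx\ \frac{1-\rho}{\pi(\eps)},
\end{equation}
in the sense of the two-sided bounds of Theorem \ref{thm:price}. No Markov or Gaussian structure is required. With a bounded loss, green investors can reach a target of credibility $\pi$ only if they own all of the market except for a fraction of about $\pi$.

The reason is the following. A stochastic discount factor has mean one, so investors cannot lower all state prices. They can only move weight towards scenarios with low emissions. To put half of the weight on an event of probability $\pi$, they must raise the state prices on this event by a factor of order $1/\pi$. If the aggregate dividend were fixed and bounded, this would cost an amount of order $\ln(1/\pi)$. But firms that see the event coming produce $1/\pi$ times more, and green investors have to buy this output. The supply response thus exponentiates the cost.

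The main obstacle to a proof is that firms react only to conditional expectations of the discount factor, taken before the terminal date. A distortion revealed at the last moment leaves them almost no time to respond, and yet it can depress all earlier emissions by lowering the value of future productivity. Our key estimate (Lemma \ref{lem:key}) shows that such distortions do not help. Its proof builds, scale by scale, a cheap production plan whose output covers a given rare event.

The same idea gives the following further results.
\begin{itemize}
\item The quadratic case is critical. If the elasticity $\kappa$ of emissions to prices is larger than one, expected emissions have a positive floor. If $\kappa<1$, the target $\eps$ costs $\eps^{-\kappa/(1-\kappa)+o(1)}$ (Theorem \ref{thm:kappa}).
\item Suppose that $\kappa=1$ and that green beliefs tilt the probability by $e^{\lambda\Phi}$, where the score $\Phi$ is revealed gradually. For large $\lambda$, equilibrium prices do not follow this tilt. They concentrate on the scenarios in which $\Phi$ is near its upper $\lambda^{-1+o(1)}$-quantile (Theorem \ref{thm:quantile}).
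\item In the lognormal example of \cite{LT}, with policy volatility $\gamma$, trend-adjusted expected emissions do not fall as long as $\rho\lambda\le\gamma$ (Theorem \ref{thm:threshold}). As $\lambda\to\infty$, they fall at a rate equivalent to $\gamma\sqrt{2\ln\lambda/T}$ if $\gamma>0$, and we identify the limits of the emission curve and of the pricing measure (Theorem \ref{thm:curve}).
\end{itemize}

Section \ref{sec:model} recalls the model and defines the price of an emission target. Section \ref{sec:main} states and proves the results for general coefficients. Section \ref{sec:example} treats the lognormal example, and Section \ref{sec:conclusion} concludes. Appendix \ref{app} proves the existence of equilibrium for the class of penalties used here.

\paragraph{Related literature}
The effect of green investors on firms was first studied in static equilibrium models \citep{HKZ,PST}, and \cite{BvB} argue that the effect of divestment on the cost of capital is small. The continuous-time model of \cite{DTZ} has emission schedules that are fixed at date $0$, so that the state-by-state supply response described above is absent. In quantitative production economies, \cite{FGU} find that portfolio mandates can move capital substantially, while \cite{CPSS} find that a small share of neutral investors can heavily dilute emission reductions. Our condition on $1-\rho$ is a conclusion of the latter kind, obtained through a different channel. These works evaluate given preferences or mandates, whereas \eqref{eq:law} optimizes over all behaviors of the green investors. From \cite{LT} we take the model and the characterization of its equilibrium as the minimizer of a convex potential. To our knowledge, the impact of green investors in that model had so far been assessed only numerically.

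On the technical side, bounding the second moment of a discount factor from below by means of prices is the idea of \cite{HJ}, and reading state prices from the decisions of firms is that of production-based asset pricing \citep{Cochrane}. Lemma \ref{lem:key} is dual to the problem of steering an absolutely continuous process to a random terminal target; see \cite{BSV}, and \cite{DGG}, who solve this problem for a digital claim on a Brownian motion. Lemma 3.2 of \cite{DGG} shows that the obstacle mentioned above is real: a bound on the time-integrated entropy of a density process gives no control on terminal events. The comparison step in the proof of Theorem \ref{thm:threshold} is in the spirit of known comparison theorems for scalar forward-backward equations \citep{Wu}.

\section{The mean-field market and the price of a target}\label{sec:model}

We recall the problems of the firms and of the investors from \cite{LT}, and then define the quantities to be estimated.

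\paragraph{Stochastic context and notations}
The horizon is $T>0$. The space $(\Omega,\F,\Pp)$ carries an idiosyncratic Brownian motion $B$, a common Brownian motion $B^0$ and an initial condition, which are independent. Together they generate the completed filtration $(\F_t)$, while $B^0$ alone generates $(\F^0_t)$. We use the immersion property: $\E[\zeta|\F^0_T]=\E[\zeta|\F^0_t]$ for integrable $\F_t$-measurable $\zeta$. We write $\|\cdot\|_p$ for the norm of $L^p(\Pp)$ or, for processes, of $L^p(\dd t\otimes\Pp)$. A \emph{density} is an $\F^0_T$-measurable variable $\xi\ge0$ with $\E[\xi]=1$, and $\Q$ always denotes the measure $\xi\cdot\Pp$.

\subsection{The firms}

The representative firm chooses an adapted emission rate $\psi$, and its value follows
\[
\dd V_t=V_t(\mu_t\dd t+\sigma_t\dd B_t+\sigma^0_t\dd B^0_t)+e_t\psi_t\dd t .
\]
Thus $V_T=V_0\mathcal E_{0,T}+\int_0^T\mathcal E_{t,T}e_t\psi_t\dd t$, where
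\[
\mathcal E_{s,t}=\exp\Big(\int_s^t\sigma_r\dd B_r+\int_s^t\sigma^0_r\dd B^0_r+\int_s^t\big(\mu_r-\tfrac12|\sigma_r|^2-\tfrac12|\sigma^0_r|^2\big)\dd r\Big).
\]
Given a stochastic discount factor $\xi$, the firm maximizes $\E[\xi V_T-\int_0^T\alpha_tc(\psi_t)\dd t]$. Here $e$ is the emission efficacy and $\alpha$ is the stringency of climate policy. The penalty $c$ is even, differentiable, strictly convex and superlinear, with $c(0)=0$. We denote its Fenchel transform by $c^*$ and put $I=(c^*)'$. We assume throughout:
\begin{itemize}
\item[(A)] The coefficients are progressively measurable, and $\mu,\sigma,\sigma^0$ are bounded. The initial value $V_0>0$ has finite moments of all positive orders. The processes $e,\alpha$ are positive, and $\sup_t\E[e_t^r+\alpha_t^r]<\infty$ for every $r\in\mathbb R$.
\item[(C$_\kappa$)] There are $\kappa,m,M>0$ such that $my^\kappa\le I(y)\le My^\kappa$ for all $y\ge0$.
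\end{itemize}
The penalties of \cite{LT}, for which $c^*$ is strongly convex with bounded second derivative, all satisfy (C$_1$). For $c(x)=x^2/2$ we have $\kappa=m=M=1$.

For a density $\xi$, define
\[
\iota_t=\frac{e_t}{\alpha_t}\mathcal E_{t,T},\qquad y_t=\E[\xi\iota_t|\F_t],\qquad
L(\xi)=\E\Big[\xi V_0\mathcal E_{0,T}+\int_0^T\alpha_tc^*(y_t)\dd t\Big].
\]
If $L(\xi)<\infty$, Fenchel's inequality shows that the optimal emission rate is $\psi_t=I(y_t)$ \citep[Lemma 2]{LT}. The aggregate dividend and the total emissions of the economy are then
\[
X=\E[V_T|\F^0_T],\qquad \Psi=\E\Big[\int_0^T\psi_t\dd t\,\Big|\,\F^0_T\Big].
\]
Both are nonnegative, and both depend on $\xi$.

\subsection{The investors and the equilibrium}

As in \cite{LT}, we assume that all $\F^0_T$-measurable claims are traded. Green investors initially own a fraction $\rho\in(0,1)$ of every firm, and regular investors own the rest. Regular investors have exponential utility with risk aversion $\gamma^*/(1-\rho)$, and use the probability $\Pp$. Call a density \emph{admissible} if $\xi>0$ and $L(\xi)+\E[\xi\ln\xi]<\infty$. At such prices, the optimal terminal wealth of regular investors is \citep[Lemma 3]{LT}
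\[
W^r=(1-\rho)\Big(\E_\Q[X]+\frac{\E_\Q[\ln\xi]-\ln\xi}{\gamma^*}\Big),
\]
and the market clears if green investors hold $W^g=X-W^r$.

In the game of \cite{LT}, green investors have exponential utility with risk aversion $\gamma^*/\rho$, and use the probability $Z\cdot\Pp$. We call $Z$ a \emph{belief} if it is a positive density with finite moments of all positive orders. An \emph{equilibrium} is an admissible solution of
\begin{equation}\label{eq:FP}\tag{FP}
\xi=\frac{Z^\rho e^{-\gamma^*X}}{\E[Z^\rho e^{-\gamma^*X}]} .
\end{equation}

\begin{lemma}\label{lem:exist}
For every belief $Z$ there is a unique equilibrium. It is the unique minimizer, among all densities, of
\[
G(\xi)=\E[\xi\ln(\xi/Z^\rho)]+\gamma^*L(\xi).
\]
\end{lemma}

For the penalties considered there, this is \cite[Theorem 1]{LT}. Appendix \ref{app} gives a proof under (C$_\kappa$).

\subsection{Price and credibility of an emission target}

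The expected amount that green investors lose by trading away from their endowment is
\begin{equation}\label{eq:cost}
\C(\xi)=\E[\rho X-W^g]=(1-\rho)\,\E\Big[(\xi-1)\Big(X+\frac{\ln\xi}{\gamma^*}\Big)\Big]\in(-\infty,+\infty].
\end{equation}
This formula uses only the optimality of firms and regular investors, and market clearing. It therefore applies whatever the motives of green investors may be: beliefs, tastes, mandates or a deliberate attempt to move prices. In an equilibrium it reduces to
\begin{equation}\label{eq:costeq}
\C(\xi)=\frac{\rho(1-\rho)}{\gamma^*}\,\E[(\xi-1)\ln Z].
\end{equation}

\begin{definition}
The \emph{price} and the \emph{credibility} of a target $\eps>0$ are
\[
\C^*(\eps)=\inf\{\C(\xi):\xi\text{ admissible},\ \E[\Psi]\le\eps\},\qquad \pi(\eps)=\Pp[\Psi^\circ\le\eps],
\]
where $\Psi^\circ=\E[\int_0^T\iota_t\dd t\,|\,\F^0_T]$.
\end{definition}

To interpret $\Psi^\circ$, suppose that the path of $B^0$ is announced at date $0$. There is then no aggregate risk, the discount factor equals one, and a firm with quadratic penalty emits $\E[\iota_t|\F_t\vee\F^0_T]$. The total is $\Psi^\circ$.

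\section{The impact of green investors and its price}\label{sec:main}

This section contains the results for general coefficients. They rest on one estimate, which is proved in Section \ref{sec:key}. The theorems are deduced from it in Sections \ref{sec:proof12} and \ref{sec:proof3}.

\paragraph{Additional notations}
An $\F^0_T$-measurable variable $\Phi$ is \emph{gradually revealed} if, for all $r\ge1$,
\[
\|\Phi\|_r+\sup_{t<T}\frac{\|\Phi-\E[\Phi|\F^0_t]\|_r}{\sqrt{T-t}}<\infty .
\]
An example is the terminal value of an It\^o process in the common noise with bounded coefficients. The letter $K$ denotes a positive constant that may change from line to line. In this section it depends only on $T,\gamma^*,\kappa,m,M$, on the bounds in (A) and in the last display, and on the exponents $\eta,p,N,r$ in use. It never depends on $\xi$, $\eps$ or $\rho$.

\paragraph{Main results}
The first theorem is the precise form of \eqref{eq:law}.

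\begin{theorem}\label{thm:price}
Assume {\rm(A)} and {\rm(C$_1$)}, and let $\eta\in(0,1)$ and $p>1$. There is a constant $K$ such that the following holds for all $\eps>0$ and $\rho\in(0,1)$, with
\[
\pi_+=\pi\big((1+\eta)\eps/m\big),\qquad \pi_-=\pi\big((1-\eta)\eps/M\big).
\]
\begin{enumerate}
\item[(i)] If $\xi$ is admissible and $\E[\Psi]\le\eps$, then $\pi_+>0$,
\[
\C(\xi)\ge(1-\rho)\big(K^{-1}\pi_+^{-1+\eta}-K\big)\quad\text{and}\quad \E[\Psi^p]\ge K^{-1}\pi_+^{1-p+\eta}.
\]
\item[(ii)] If $\pi_->0$, there is a belief $Z$, taking at most two values, whose equilibrium satisfies
\[
\E[\Psi]\le\eps\quad\text{and}\quad\C(\xi)\le K(1-\rho)\,\pi_-^{-1-\eta}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Since $K$ is uniform over models with the same bounds, one may fix the target and vary the policy $\alpha$. The theorem then says that the bill of green investors is essentially inversely proportional to the credibility of the policy. If they accept a loss of at most $\bar\C\ge0$, part (i) forces $1-\rho\le K(\bar\C+K)\pi_+^{1-\eta}$. The second inequality in (i) shows a side effect: if expected emissions are driven to zero, every moment of order $p>1$ of total emissions tends to infinity.
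\end{remark}

The next theorem shows that the penalties of \cite{LT} lie on the border between two different regimes.

\begin{theorem}\label{thm:kappa}
Assume {\rm(A)} and {\rm(C$_\kappa$)}.
\begin{enumerate}
\item[(i)] If $\kappa>1$, then $\E[\Psi]\ge1/K$ for every admissible $\xi$.
\item[(ii)] If $\kappa<1$, then $\C^*(\eps)=(1-\rho)\,\eps^{-\kappa/(1-\kappa)+o(1)}$ as $\eps\to0$, and this order is attained by equilibria.
\end{enumerate}
\end{theorem}

We now fix the direction of the green beliefs and let their strength grow.

\begin{theorem}\label{thm:quantile}
Assume {\rm(A)} and {\rm(C$_1$)}, and fix $\rho$. Let $\Phi$ be gradually revealed, with $\E[e^{\lambda\Phi}]<\infty$ for all $\lambda>0$, and put $x(s)=\inf\{x:\Pp[\Phi>x]\le s\}$. Consider the equilibrium for $Z=e^{\lambda\Phi}/\E[e^{\lambda\Phi}]$. Let $\eta\in(0,1)$ and $\delta=\eta/40$. For all large $\lambda$,
\[
\Q\Big[x(\lambda^{-1+\eta})-\lambda^{-\delta}\le\Phi\le x(\lambda^{-1-\eta})+\lambda^{-\delta}\Big]\ge1-\lambda^{-\delta},
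\]
and the expected emissions satisfy $\pi\big((1+\eta)\E[\Psi]/m\big)\ge\lambda^{-1-\eta}$.
\end{theorem}

For a standard Gaussian $\Phi$, the factor $Z^\rho$ in \eqref{eq:FP} would by itself move $\Phi$ to $\rho\lambda$. In equilibrium, $\Phi$ moves only to about $\sqrt{2\ln\lambda}$.

\subsection{State prices are dominated by emissions}\label{sec:key}

For a density $\xi$ with $L(\xi)<\infty$, put
\[
Y=\E\Big[\int_0^Ty_t\dd t\,\Big|\,\F^0_T\Big],\qquad\Lambda=\E\int_0^T\alpha_ty_t^{1+\kappa}\dd t .
\]
Then $\E[Y]=\E_\Q[\Psi^\circ]$. If $\kappa=1$, we also have $mY\le\Psi\le MY$.

\begin{lemma}\label{lem:elem}
Let $\xi$ be a density with $L(\xi)<\infty$.
\begin{enumerate}
\item[(a)] We have $m\Lambda\le\E_\Q[X]\le KL(\xi)$, and
\[
\E[X]\le K+K\E\int_0^Te_ty_t^\kappa\dd t\le K+K\Lambda^{\kappa/(1+\kappa)}.
\]
\item[(b)] We have $\|Y\|_p\le K\|y\|_p$ for $p\ge1$, and $\|y\|_p\le K\Lambda^{1/(1+\kappa)}$ for $1\le p<1+\kappa$.
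\item[(c)] If $\xi$ is admissible, then $\C(\xi)\ge(1-\rho)(m\Lambda/2-K)$.
\item[(d)] The variables $\Psi^\circ$ and $\E[\int_0^Te_t\iota_t\dd t\,|\,\F^0_T]$ are gradually revealed, and $\pi(\eps)\le K\eps^N$ for every $N\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (A), the variables $\mathcal E_{s,t}$ and $\iota_t$ have uniformly bounded moments of every real order, and $\E[\mathcal E_{t,T}|\F_t]\le K$. We have
\[
\E_\Q[X]=\E\Big[\xi V_0\mathcal E_{0,T}+\int_0^T\alpha_ty_tI(y_t)\dd t\Big],
\]
and both $yI(y)$ and $c^*(y)$ are comparable to $y^{1+\kappa}$. Together with the inequalities of H\"older and Jensen, this gives (a) and (b). Since $(\xi-1)\ln\xi\ge0$, (c) follows from \eqref{eq:cost} and (a).

For (d), the variable $\zeta=\int_0^t(e_s/\alpha_s)\mathcal E_{s,t}\dd s$ is $\F_t$-measurable, and
\[
\Big\|\int_0^T\iota_s\dd s-\zeta\Big\|_r=\Big\|(\mathcal E_{t,T}-1)\zeta+\int_t^T\iota_s\dd s\Big\|_r\le K\sqrt{T-t}.
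\]
By immersion, $\Psi^\circ$ is therefore within $K\sqrt{T-t}$ of an $\F^0_t$-measurable variable in $L^r$, and hence within twice this distance of $\E[\Psi^\circ|\F^0_t]$. The same argument applies with $e^2$ in place of $e$. Finally, $\E[(\Psi^\circ)^{-N}]\le K$ by Jensen's inequality, which gives the bound on $\pi$.
\end{proof}

The next lemma is the key estimate. It says that a rare event can have a substantial price only if firms are induced to emit a great deal.

\begin{lemma}\label{lem:key}
Let $\Phi$ be gradually revealed, $p>1$ and $N\ge1$. For every density $\xi$ with $L(\xi)<\infty$, every $x\in\mathbb R$ and every $h\in(0,1]$,
\begin{equation}\label{eq:key}
\Q[\Phi\ge x]\le Kh^{-8}\|Y\|_p\big(\Pp[\Phi\ge x-h]+h^N\big)^{1-1/p}.
\end{equation}
Moreover,
\begin{equation}\label{eq:keymom}
1+\E_\Q[|\Phi|^N]\le K\|Y\|_p .
\end{equation}
\end{lemma}

\begin{proof}
\textit{Step 1: Exceptional events.} Let $t_j=T(1-2^{-j})$ and $\Phi_j=\E[\Phi|\F^0_{t_j}]$. For $j\ge1$, define an event for the firm and an event for the market:
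\begin{align*}
U_j&=\Big\{\sup_{t_{j-1}\le s\le t_j}|\ln\mathcal E_{s,t_j}|>2^{-j/4}\Big\}\cup\Big\{\int_{t_{j-1}}^{t_j}\frac{e_s}{\alpha_s}\dd s<4^{-j}\Big\}\in\F_{t_j},\\
A_j&=\big\{\Pp[U_j|\F^0_{t_j}]>2^{-j}\big\}\cup\big\{|\Phi_j-\Phi_{j-1}|>2^{-j/4}\big\}\in\F^0_{t_j}.
\end{align*}
The supremum in $U_j$ and the increment $\Phi_j-\Phi_{j-1}$ have $L^r$ norms at most $K2^{-j/2}$. By the Cauchy--Schwarz inequality, the inverse of the integral in $U_j$ is at most $K4^j\int_{t_{j-1}}^{t_j}(\alpha_s/e_s)\dd s$, whose $L^r$ norm is at most $K2^j$. Markov's inequality, applied first to $U_j$ and then to $A_j$, gives
\begin{equation}\label{eq:rare}
\Pp[U_j]+\Pp[A_j]\le K2^{-rj}\qquad\text{for every }r\ge1 .
\end{equation}

\textit{Step 2: A production plan that covers the event.} Fix $n\ge1$. Let $J$ be the largest $j>n$ for which $A_j$ occurs, and $J=n$ if there is none. This index is $\F^0_T$-measurable, and it is finite by the Borel--Cantelli lemma. On $\{J=j\}$, immersion yields
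\[
\Pp\Big[\bigcup_{i>j}U_i\,\Big|\,\F^0_T\Big]\le\sum_{i>j}2^{-i}\le\frac12 .
\]
Outside $\bigcup_{i>j}U_i$, for $s\in[t_j,t_{j+1}]$, we have $|\ln\mathcal E_{s,T}|\le\sum_{i>j}2^{-i/4}\le6\cdot2^{-j/4}$. There, $\int_{t_j}^{t_{j+1}}\iota_s\dd s\ge e^{-6}4^{-j-1}$. Hence
\[
\E\Big[\int_{t_j}^{t_{j+1}}\iota_s\dd s\,\Big|\,\F^0_T\Big]\ge K^{-1}4^{-j}\qquad\text{on }\{J=j\}.
\]
On $\{J=n\}$ we also have $|\Phi-\Phi_n|\le6\cdot2^{-n/4}$. Put $D_n=\{\Phi_n\ge x-6\cdot2^{-n/4}\}$, and $D_j=A_j$ for $j>n$. Then $D_j\in\F^0_{t_j}$ and $\{\Phi\ge x,\,J=j\}\subset D_j$ for all $j\ge n$, so that
\begin{equation}\label{eq:cover}
\one_{\{\Phi\ge x\}}\le K\sum_{j\ge n}4^j\one_{D_j}\,\E\Big[\int_{t_j}^{t_{j+1}}\iota_s\dd s\,\Big|\,\F^0_T\Big].
\end{equation}

\textit{Step 3: Pricing the plan.} Multiply \eqref{eq:cover} by $\xi$ and take expectations. Since $D_j\in\F_s$ for $s\ge t_j$, we may replace $\xi\iota_s$ by $y_s$. This gives
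\[
\Q[\Phi\ge x]\le K\sum_{j\ge n}4^j\,\E[\one_{D_j}Y]\le K\|Y\|_p\sum_{j\ge n}4^j\,\Pp[D_j]^{1-1/p}.
\]
Since $\Phi$ is gradually revealed, $\Pp[D_n]\le\Pp[\Phi\ge x-7\cdot2^{-n/4}]+K2^{-rn}$. Choose the smallest $n$ with $7\cdot2^{-n/4}\le h$, so that $2^n$ is comparable to $h^{-4}$. Using \eqref{eq:rare} with $r$ large, we obtain \eqref{eq:key}.

\textit{Step 4: Moments.} Taking $h=1$ and $x\to-\infty$ in \eqref{eq:key} gives $1\le K\|Y\|_p$. For $x\ge2$, apply \eqref{eq:key} to $\pm\Phi$ with $h=1/x$ and with a large exponent in place of $N$. This gives $\Q[|\Phi|\ge x]\le K\|Y\|_p\,x^{-N-1}$, and \eqref{eq:keymom} follows by integration.
\end{proof}

\subsection{Proof of Theorems \ref{thm:price} and \ref{thm:kappa}}\label{sec:proof12}

The lower bounds come from Lemma \ref{lem:key}. For the upper bounds, we let green investors overweight a single event.

\begin{lemma}\label{lem:two}
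Let $S\in\F^0_T$ have probability $s>0$, and let $\eta\in(0,1)$. There is $\ell_0\in[0,Ks^{-\kappa-\eta}]$ such that, for every $\ell\ge0$, the equilibrium for the belief $Z\propto\exp(-\ell\one_{S^c}/\rho)$ satisfies
\[
\Lambda\le K\ell_0,\qquad\xi\le e^{\ell_0-\ell}\ \text{ on }S^c,\qquad\C(\xi)\le(1-\rho)\ell/\gamma^* .
\]
\end{lemma}

\begin{proof}
Up to an additive constant, $G(\xi)=\E[\xi\ln\xi]+\ell\,\Q[S^c]+\gamma^*L(\xi)$, and the three terms are nonnegative. At the density $\one_S/s$, by the inequalities of Jensen and H\"older, their sum is at most
\[
\ln\frac1s+\frac Ks\E[\one_SV_0\mathcal E_{0,T}]+\frac K{s^{1+\kappa}}\E\Big[\one_S\int_0^T\alpha_t\iota_t^{1+\kappa}\dd t\Big]\le Ks^{-\kappa-\eta}.
\]
By Lemma \ref{lem:exist}, the same bound holds at the equilibrium. Lemma \ref{lem:elem}(a) then gives
\[
g:=\E[\xi\ln\xi]+\ell\,\Q[S^c]+\gamma^*\E_\Q[X]\le Ks^{-\kappa-\eta}=:\ell_0,
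\]
and $\Lambda\le K\ell_0$. By \eqref{eq:FP}, the variable $\ln\xi+\ell\one_{S^c}+\gamma^*X$ is constant, so it equals its $\Q$-expectation $g$. As $X\ge0$, this proves the bound on $\xi$. The bound on $\C$ follows from \eqref{eq:costeq}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:price}]
(i) We have $\E_\Q[\Psi^\circ]=\E[Y]\le\eps/m$. By Markov's inequality,
\[
\Q\big[\Psi^\circ\le(1+\eta/2)\eps/m\big]\ge\eta/3,
\]
and in particular $\pi_+>0$. By Lemma \ref{lem:elem}(d), there is a constant $K_1\ge1$ such that $h:=\pi_+^{1/N}/K_1\le\eta\eps/(2m)$. Apply \eqref{eq:key} to $\Phi=-\Psi^\circ$ with this $h$ and $x=-(1+\eta/2)\eps/m$. We get $\eta/3\le Kh^{-8}\|Y\|_p(2\pi_+)^{1-1/p}$, that is,
\[
\|Y\|_p\ge K^{-1}\pi_+^{8/N+1/p-1}\qquad\text{for all }p>1,\ N\ge1 .
\]
Since $\Psi\ge mY$, the bound on $\E[\Psi^p]$ follows by taking $N$ large. Taking instead $p<2$ close to $2$ and $N$ large, Lemma \ref{lem:elem}(b) gives
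\begin{equation}\label{eq:Lam}
\Lambda\ge K^{-1}\pi_+^{-1+\eta}.
\end{equation}
We conclude by Lemma \ref{lem:elem}(c).

(ii) Apply Lemma \ref{lem:two} with $S=\{\Psi^\circ\le(1-\eta)\eps/M\}$ and
\[
\ell=\ell_0+\ln^+\big(M\E[\Psi^\circ]/(\eta\eps)\big).
\]
Then $\E[\Psi]\le M\E_\Q[\Psi^\circ]\le(1-\eta)\eps+Me^{\ell_0-\ell}\E[\Psi^\circ]\le\eps$. Since $\pi_-\le K\eps$, we have $\ell\le K\pi_-^{-1-\eta}$, and the bound on $\C$ follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kappa}]
(i) By Lemma \ref{lem:elem}(b) and \eqref{eq:keymom} with $p=\kappa$, we have $\E[\Psi]\ge m\|y\|_\kappa^\kappa\ge\|Y\|_\kappa^\kappa/K\ge1/K$.

(ii) \textit{Step 1: Lower bound.} Let $\E[\Psi]\le\eps$. Take $1<p<p'<1+\kappa$, and write $p=\vartheta\kappa+(1-\vartheta)p'$. By \eqref{eq:keymom}, H\"older's inequality and Lemma \ref{lem:elem}(b),
\[
K^{-1}\le\|y\|_p^p\le\Big(\E\int_0^Ty_t^\kappa\dd t\Big)^\vartheta\|y\|_{p'}^{p'(1-\vartheta)}\le K\eps^\vartheta\Lambda^{p'(1-\vartheta)/(1+\kappa)} .
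\]
As $p\to1$ and $p'\to1+\kappa$, we have $\vartheta\to\kappa$. Thus $\Lambda\ge\eps^{-\kappa/(1-\kappa)+o(1)}$, and Lemma \ref{lem:elem}(c) applies.

\textit{Step 2: Upper bound.} Given $s\in(0,1)$, choose $S\in\F^0_{sT}$ of probability $s$, and apply Lemma \ref{lem:two} with $\ell=\ell_0+\kappa^{-1}\ln(1/s)$. Then $\C(\xi)\le K(1-\rho)s^{-\kappa-\eta}$. The bound on $\Lambda$, Lemma \ref{lem:elem}(b) and \eqref{eq:keymom} with $N$ large give $\|y\|_1=\E_\Q[\Psi^\circ]\le Ks^{-\eta}$. On $[sT,T]\times S^c$ we have $y_t^\kappa\le s\,\E[\iota_t|\F_t]^\kappa$, and the complement of this set has measure at most $2Ts$. Therefore
\[
\E[\Psi]\le Ks+M(2Ts)^{1-\kappa}\|y\|_1^\kappa\le Ks^{1-\kappa-\eta}.
\]
It remains to choose $s$ so that the right-hand side equals $\eps$, and to let $\eta\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:quantile}}\label{sec:proof3}

\begin{proof}
\textit{Step 1: Size of the output.} The inequality $G(\xi)\le G(1)$, Lemma \ref{lem:elem} and \eqref{eq:keymom} give, for $\lambda\ge1$ and every $N$,
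\[
\Lambda\le K\lambda\big(1+\E_\Q[|\Phi|]\big)\le K\lambda\big(1+\Lambda^{1/N}\big).
\]
Since $\Lambda$ is finite, $\Lambda\le\lambda^{1+o(1)}$. Together with \eqref{eq:Lam}, applied with $\eps=\E[\Psi]$ and with $\eta/3$ in place of $\eta$, this proves the last assertion of the theorem. Next, $\E\int_0^Te_ty_t\dd t$ is the $\Q$-expectation of the second variable in Lemma \ref{lem:elem}(d). By \eqref{eq:keymom} and Lemma \ref{lem:elem}(a), it follows that $\E[X]\le\lambda^{o(1)}$.

\textit{Step 2: Lower tail.} By \eqref{eq:FP}, there is a number $k$ such that $\ln\xi=\rho\lambda(\Phi-k)-\gamma^*X$. Thus $\rho\lambda(\Phi-k)^+\le\xi+\gamma^*X$, and $\E[(\Phi-k)^+]\le\lambda^{-1+o(1)}$. Put $h=\lambda^{-\delta}/2$. For large $\lambda$ we get $\Pp[\Phi>k+h]\le\lambda^{-1+\eta}$, and so $x(\lambda^{-1+\eta})\le k+h$. Since $X\ge0$,
\[
\Q[\Phi<x(\lambda^{-1+\eta})-2h]\le\Q[\Phi<k-h]\le e^{-\rho\lambda h}=o(\lambda^{-\delta}).
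\]

\textit{Step 3: Upper tail.} By \eqref{eq:key} with $N$ large and $p<2$, and by Lemma \ref{lem:elem}(b),
\[
\Q[\Phi\ge x(\lambda^{-1-\eta})+2h]\le\lambda^{8\delta+1/2-(1+\eta)(1-1/p)+o(1)} .
\]
As $p\to2$, the exponent tends to $8\delta-\eta/2<-\delta$. This completes the proof.
\end{proof}

\section{Example: the lognormal economy}\label{sec:example}

We turn to the specification simulated in \cite[Section 4]{LT}. The common noise is $B^0=(B^{0,1},B^{0,2})$, and $c(x)=x^2/2$. The coefficients $\mu$, $\sigma$ and $\sigma^0=(\sigma_0,0)$ are constants. The efficacy $e_t=E$ is $\F_0$-measurable with mean $\overline E$, and $E$ and $V_0$ satisfy the moment conditions in (A). Finally,
\[
\alpha_t=e^{\gamma B^{0,2}_t-\gamma^2t/2},\qquad Z=e^{\lambda B^{0,2}_T-\lambda^2T/2},
\]
where $\gamma\ge0$ measures policy uncertainty and $\lambda\ge0$ is the environmental concern of green investors. From now on, constants may depend on all parameters except $\lambda$.

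\paragraph{A threshold for decarbonization}
Without common noise, the emission rate would be $Ee^{\mu(T-t)}$. We therefore measure emissions relative to this trend.

\begin{theorem}\label{thm:threshold}
In the equilibrium of the lognormal economy:
\begin{enumerate}
\item[(i)] If $\rho\lambda\le\gamma$, then $(e^{\mu t}\psi_t)$ is a $\Pp$-submartingale.
\item[(ii)] If $\rho\lambda>\gamma>0$ and $\sigma_0=0$, then $(e^{\mu t}\psi_t)$ is a $\Pp$-supermartingale, and $e^{\mu T}\E[\psi_T]<\E[\psi_0]$.
\end{enumerate}
\end{theorem}

This gives a rigorous form to the numerical finding of \cite{LT} that even many green investors may fail to reverse emission growth under uncertain policy. If $\gamma\ge\lambda$, no green share suffices. The case $\gamma=0.3$, $\lambda=0.4$, $\rho=0.75$ singled out in \cite{LT} lies exactly on the threshold.

\paragraph{The emission curve under strong environmental concern}
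Far above the threshold, the equilibrium becomes explicit.

\begin{theorem}\label{thm:curve}
In the equilibrium of the lognormal economy, let $\lambda\to\infty$ with the other parameters fixed, and put $\theta=\sqrt{2\ln\lambda/T}$. Under $\Q$, the process $(B^{0,1}_t,\,B^{0,2}_t-(\theta+\gamma)t)_{t\le T}$ converges in law to the pair formed by a Brownian motion and an independent Brownian bridge from $0$ to $0$. Uniformly in $t\in[0,T]$,
\[
\E[\psi_t]\sim\overline E\exp\Big(\mu(T-t)-\frac{\gamma^2t^2}{2T}-\gamma\theta t\Big).
\]
Moreover, $\C(\xi)\sim\rho(1-\rho)\lambda\theta T/\gamma^*$ and, if $\gamma>0$,
\[
\E[\Psi]\sim\frac{\overline Ee^{\mu T}}\gamma\sqrt{\frac T{2\ln\lambda}} .
\]
\end{theorem}

The asymptotic curve does not depend on the green share, on risk aversion or on $\sigma_0$. If the term $\gamma^*X$ were dropped from \eqref{eq:FP}, we would have $\E[\psi_t]=\overline Ee^{\mu(T-t)-\gamma(\rho\lambda-\gamma)t}$, and doubling a large $\lambda$ would roughly halve total emissions. In equilibrium, $\lambda$ must be raised to the fourth power to obtain the same result.

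\paragraph{The price of a deep cut}
With these beliefs and $\gamma>0$, Theorem \ref{thm:curve} shows that reaching a small target $\eps$ requires $\ln\C$ of order $\eps^{-2}$. Theorem \ref{thm:price} gives the best that any behavior can achieve.

\begin{corollary}\label{cor}
In the lognormal economy with $\sigma_0\ne0$ and $\gamma>0$,
\[
\ln\C^*(\eps)\sim\frac1{2T}\Big(\frac1{\sigma_0^2}+\frac1{\gamma^2}\Big)\ln^2\frac1\eps\qquad\text{as }\eps\to0 .
\]
\end{corollary}

\begin{proof}
Let $\nu=\sigma_0^{-2}+\gamma^{-2}$. By Theorem \ref{thm:price}, it suffices to show that $-\ln\pi(\eps)\sim\nu\ln^2\eps/(2T)$. The variable $\Psi^\circ$ is comparable to $\int_0^Te^{g_t}\dd t$, where $g_t=\sigma_0(B^{0,1}_T-B^{0,1}_t)-\gamma B^{0,2}_t$.

Adding to $B^0$ the constant drift $(-z/(\sigma_0T),\,z/(\gamma T))$ lowers every $g_t$ by $z$. The squared Cameron--Martin norm of this shift is $\nu z^2/T$. The Cameron--Martin formula therefore gives $\pi(Ke^{-z})\ge\exp(-\nu z^2/(2T)-Kz)$ for $z\ge1$.

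Conversely, for $\delta<T/2$ let $f=(\nu\delta)^{-1}(\sigma_0^{-2}\one_{[0,\delta]}+\gamma^{-2}\one_{[T-\delta,T]})$, which is a probability density. By Jensen's inequality, $\int e^{g_t}\dd t\ge\delta\exp(\int f_tg_t\dd t)$. The last integral is a centered Gaussian variable whose variance tends to $T/\nu$ as $\delta\to0$. This gives the matching upper bound on $\pi$.
\end{proof}

Policy uncertainty thus plays two roles. It raises the threshold in Theorem \ref{thm:threshold}. But it also creates the stringent scenarios on which green investors can bet, and the price of a deep cut decreases with $\gamma$. If $\gamma=\sigma_0=0$, then $\Psi^\circ$ is constant, and no investor can change expected emissions at all.

\subsection{Proof of Theorem \ref{thm:threshold}}

We first absorb the policy into the probability. Let $\Pt=\alpha_T\cdot\Pp$, and write $\Et_t$ for its conditional expectation given $\F^0_t$. Under $\Pt$, the process
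\[
b=(v,w),\qquad v_t=B^{0,1}_t,\quad w_t=B^{0,2}_t-\gamma t,
\]
is a Brownian motion. Put $\beta=\rho\lambda-\gamma$, $a=\gamma^*\E[E^2]$, $x_0=\gamma^*\E[V_0]$ and
\[
q=\frac\xi{\alpha_T}=\frac{\dd\Q}{\dd\Pt},\qquad R_{s,t}=e^{\sigma_0(v_t-v_s)+(\mu-\sigma_0^2/2)(t-s)},\qquad u_t=\Et_t[qR_{t,T}].
\]
By Bayes' formula, $\psi_t=Eu_t$. Equation \eqref{eq:FP} becomes
\begin{equation}\label{eq:red}
\ln q=\beta w_T-x_T+\text{const},\qquad x_t=x_0R_{0,t}+a\int_0^tR_{s,t}u_s\dd s,
\end{equation}
and, up to an additive constant, the potential is
\begin{equation}\label{eq:Gred}
G=\Et[q\ln q]-\beta\,\Et[qw_T]+x_0u_0+\frac a2\int_0^T\Et[u_t^2]\dd t .
\end{equation}
Since $x_T\ge0$, the variable $q$ has moments of all positive orders. The process $R_{0,t}u_t$ is a $\Pt$-martingale, so
\begin{equation}\label{eq:du}
\dd u_t=-(\mu u_t+\sigma_0\zeta^v_t)\dd t+\zeta^v_t\dd v_t+\zeta^w_t\dd w_t
\end{equation}
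for a process $\zeta=(\zeta^v,\zeta^w)$ such that $\int_0^T|\zeta_t|^2\dd t$ has moments of all positive orders.

\begin{lemma}\label{lem:sign}
If $n=(n_1,n_2)\in\mathbb R^2$ satisfies $\sigma_0n_1\ge0\ge\beta n_2$, then $\zeta\cdot n\le0$ almost everywhere.
\end{lemma}

\begin{proof}
If $\sigma_0=\beta=0$, then $q=1$ solves \eqref{eq:red} and $\zeta=0$. Otherwise, by continuity in $n$, it suffices to treat two cases: $\sigma_0n_1>0\ge\beta n_2$, or $\sigma_0=0>\beta n_2$.

\textit{Step 1: A small shock.} We realize $b$ on Wiener space. By Lebesgue's differentiation theorem and Fubini's theorem, for almost every $t$ the following holds almost surely as $\delta\to0$: $\int_t^{t+\delta}|\zeta_s-\zeta_t|^2\dd s=o(\delta)$, and the integral over $[t,t+\delta]$ of the drift in \eqref{eq:du} is $O(\delta)$. Fix such a $t$ and put $r=t+\delta$. Then
\[
\delta^{-1/2}\big(u_r-u_t-\zeta_t\cdot(b_r-b_t)\big)\to0\quad\text{in probability}.
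\]
Let a bar denote composition with the shift that adds the drift $\delta^{-1/2}n$ to $b$ on $[t,r]$. The Cameron--Martin norm of this shift does not depend on $\delta$, so the shift preserves convergence to zero in probability. It leaves $\F^0_t$-measurable variables unchanged. The same reasoning applies to $x$, and we obtain, in probability,
\begin{equation}\label{eq:shift}
\delta^{-1/2}(\bar u_r-u_r)\to\zeta_t\cdot n,\qquad\delta^{-1/2}(\bar x_r-x_r)\to\sigma_0n_1x_t .
\end{equation}
Consequently, there are events $O_\delta\in\F^0_r$, with probability tending to one, on which
\[
(\bar x_r-x_r)R_{r,T}\ge\beta n_2\sqrt\delta .
\]
In the first case, take $O_\delta=\{\bar x_r\ge x_r\}$. In the second case, $R_{r,T}$ is deterministic and the inequality itself defines $O_\delta$.

\textit{Step 2: Comparison.} The shift does not change the increments of $b$ after $r$. Hence $\Delta_s=R_{r,s}(\bar u_s-u_s)$ is a continuous $\Pt$-martingale on $[r,T]$. By \eqref{eq:red},
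\[
\ln\bar q-\ln q=\beta n_2\sqrt\delta-(\bar x_r-x_r)R_{r,T}-a\int_r^TR_{s,T}(\bar u_s-u_s)\dd s .
\]
On $O_\delta$, the process $\Delta$ cannot be positive on all of $[r,T]$. Indeed, this would give $\bar q<q$, while $\Delta_T=R_{r,T}(\bar q-q)$. Optional stopping at the first time when $\Delta\le0$ therefore yields $\bar u_r\le u_r$ on $O_\delta$. We conclude by \eqref{eq:shift}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
By \eqref{eq:du}, the drift of $e^{\mu t}u_t$ under $\Pp$ is $-e^{\mu t}(\sigma_0\zeta^v_t+\gamma\zeta^w_t)$. If $\beta\le0$, it is nonnegative by Lemma \ref{lem:sign} with $n=(\sigma_0,\gamma)$. This proves (i). If $\sigma_0=0<\beta$, the lemma gives $\zeta^v=0$ and $\zeta^w\ge0$. Moreover, $\zeta^w$ is not identically zero, since otherwise $q=u_T$ and $x_T$ would be deterministic, contrary to \eqref{eq:red}. This proves (ii).
\end{proof}

Lemma \ref{lem:sign} with $n=(\sigma_0,0)$ also shows that $e^{\mu t}u_t$ is always a $\Pt$-submartingale. Hence $\Et[u_t]\le e^{\mu(T-t)}$, and
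\begin{equation}\label{eq:Ex}
\Et[x_T]\le K .
\end{equation}

\subsection{Proof of Theorem \ref{thm:curve}}

We first show that $\Q$ is dominated by the Wiener measure conditioned on a large value of $w_T$ (Lemmas \ref{lem:path} and \ref{lem:typ}). We then use the potential to show that, until shortly before $T$, the discount factor essentially depends on the past only through the endpoint of $w$ (Lemma \ref{lem:proj}).

Throughout, $\lambda=e^{T\theta^2/2}$ is large, so that $\beta$ is comparable to $\lambda$. A quantity is \emph{negligible} if it is $O(\theta^{-N})$ for every $N$. We write $\|\cdot\|$ for the uniform norm on paths, and $\mathcal A^h$ for the closed $h$-neighborhood of a set of paths $\mathcal A$. We put $\Gamma=\int_0^T\Et[u_t^2]\dd t$, and define the number $k$ by
\begin{equation}\label{eq:k}
\ln q=\beta(w_T-k)-x_T .
\end{equation}

\begin{lemma}\label{lem:path}
For every Borel set of paths $\mathcal A$ and every $h\in(0,1]$,
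\[
\Q[b\in\mathcal A]\le Kh^{-2}\sqrt\Gamma\,\big(\Pt[b\in\mathcal A^h]+e^{-1/(Kh^2)}\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
We repeat the proof of Lemma \ref{lem:key}, with the same $t_j$ and $n$, and with
\[
A_j=\Big\{\sup_{t_{j-1}\le s\le t_j}|b_s-b_{t_{j-1}}|>2^{-j/4}\Big\},\qquad\Pt[A_j]\le K\exp(-2^{j/2}/K).
\]
On $\{J=j\}$, for $s\ge t_j$, we have $|b_s-b_{t_j}|\le6\cdot2^{-j/4}$ and hence $R_{s,T}\ge1/K$. Let $D_j=A_j$ for $j>n$, and let $D_n$ be the event that the stopped path $b_{\cdot\wedge t_n}$ is within $6\cdot2^{-n/4}$ of $\mathcal A$. Then
\[
\one_{\{b\in\mathcal A\}}\le K\sum_{j\ge n}2^j\one_{D_j}\int_{t_j}^{t_{j+1}}R_{s,T}\dd s .
\]
Multiply by $q$, take expectations, replace $qR_{s,T}$ by $u_s$, and use the Cauchy--Schwarz inequality. This gives $\Q[b\in\mathcal A]\le K\sqrt\Gamma\sum_{j\ge n}2^{j/2}\Pt[D_j]^{1/2}$. Finally, $\Pt[D_n]\le\Pt[b\in\mathcal A^h]+K\exp(-2^{n/2}/K)$, and $2^{n/2}$ is comparable to $h^{-2}$.
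\end{proof}

Put $\hat w_t=w_t-\theta t$ and $\hat b=(v,\hat w)$. Define two times, a level and two events by
\begin{gather*}
\tau=T-\theta^{-1},\qquad\tau'=T-\theta^{-6},\qquad k_0=T\theta-4\theta^{-1}\ln\theta,\\
\mathcal T=\Big\{\sup_{\tau\le s\le T}\big(|v_T-v_s|+|\hat w_s|\big)\le\theta^{-1/4}\Big\},\\
D=\big\{w_\tau\le T\theta-\tfrac12,\ w_{\tau'}\ge k_0-\theta^{-1}\big\}.
\end{gather*}
Gaussian tail bounds give
\begin{equation}\label{eq:D}
\Pt[D]\le K\theta^3/\lambda,\qquad\Pt[D|\F^0_\tau]\le e^{-\theta/K}.
\end{equation}

\begin{lemma}\label{lem:typ}
For large $\lambda$, we have $\Gamma\le K\lambda\theta$ and $k\ge0$. For each fixed $r>0$, $\E_\Q[e^{r\|\hat b\|}]\le K\theta^6$. The probabilities $\Q[\mathcal T^c]$ and $\Q[D^c]$ are negligible.
\end{lemma}

\begin{proof}
\textit{Step 1: Bound on $\Gamma$.} Lemma \ref{lem:path} with $h=1/z$ gives
\begin{equation}\label{eq:crude}
\Q[\|b\|\ge z]\le K\sqrt\Gamma e^{-z^2/K},\qquad z\ge1 .
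\end{equation}
Hence $\E_\Q[\|b\|]\le K\sqrt{\ln(2+\Gamma)}$. Comparing \eqref{eq:Gred} with its value at $q=1$, we find $\Gamma\le K+K\lambda\sqrt{\ln(2+\Gamma)}$. It follows that $\Gamma\le K\lambda\theta$.

\textit{Step 2: Domination.} By \eqref{eq:k}, $\beta(w_T-k)^+\le q+x_T$. Thus $\Et[(w_T-k)^+]\le K/\lambda$ by \eqref{eq:Ex}. At the level $T\theta-3\theta^{-1}\ln\theta$ in place of $k$, this expectation is comparable to $\theta/\lambda$. Therefore $k\ge T\theta-3\theta^{-1}\ln\theta$ for large $\lambda$. By \eqref{eq:k} again, $\Q[w_T<k-\theta^{-1}]\le e^{-\beta/\theta}$.

The event $\mathcal H=\{w_T\ge k_0\}$ has $\Pt$-probability comparable to $\theta^3/\lambda$. Apply Lemma \ref{lem:path} with $h=\theta^{-2}$ to the paths of $\mathcal A$ that satisfy $w_T\ge k-\theta^{-1}$. Their $h$-neighborhood lies in $\mathcal A^h\cap\mathcal H$. For every $\mathcal A$, we obtain
\begin{equation}\label{eq:dom}
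\Q[b\in\mathcal A]\le K\theta^6\,\Pt[b\in\mathcal A^h\,|\,\mathcal H]^{1/2}+\lambda^{-1},\qquad h=\theta^{-2}.
\end{equation}

\textit{Step 3: Typical paths.} Under $\Pt[\,\cdot\,|\mathcal H]$, the process $v$ is a Brownian motion and $w_t-tw_T/T$ is a Brownian bridge. The overshoot $w_T-k_0$ exceeds $z\ge0$ with probability at most $\exp(-k_0z/T-z^2/(2T))$. Hence \eqref{eq:dom} gives
\[
\Q[\|\hat b\|\ge z]\le K\theta^6e^{-z^2/K}+\lambda^{-1}.
\]
Using this bound for $z\le K_1\theta$, and \eqref{eq:crude} for $z>K_1\theta$ with $K_1$ large, we get the exponential moment.

The same description shows that the $h$-neighborhood of $\mathcal T^c$ has conditional probability at most $Ke^{-\sqrt\theta/K}$. So $\Q[\mathcal T^c]$ is negligible. On $\mathcal T$ we have $w_\tau\le T\theta-1+\theta^{-1/4}$, which implies the first condition in $D$. For the second condition,
\[
\Pt\big[w_{\tau'}\le k_0-\theta^{-1}+h,\ \mathcal H\big]\le\Pt\big[w_T-w_{\tau'}\ge1/(2\theta)\big]\le e^{-\theta^4/8},
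\]
and \eqref{eq:dom} applies once more.
\end{proof}

Let $\mathcal G$ be generated by $w_\tau$ and by the increments of $b$ after $\tau$. Conditioning on $\mathcal G$ under $\Pt$ integrates out the path of $v$ and the bridge of $w$ on $[0,\tau]$, which are independent of $\mathcal G$. Put $q'=\Et[q|\mathcal G]$ and $u'_t=\Et_t[q'R_{t,T}]$. By Fubini's theorem, $u'_t=\Et[u_t|\mathcal G]$ for $t\ge\tau$.

\begin{lemma}\label{lem:proj}
The quantity $\Et[|u_\tau-u'_\tau|]$ is negligible.
\end{lemma}

\begin{proof}
For $t\le s$ we have $u_t=\Et_t[R_{t,s}u_s]$, and hence $u_t^2\le K\Et_t[u_s^2]$. In particular,
\begin{equation}\label{eq:avg}
u_{\tau'}^2\le K\theta^6\,\Et_{\tau'}\int_{\tau'}^Tu_s^2\dd s .
\end{equation}
The same relations hold for $u'$ and for $u-u'$.

\textit{Step 1: $\Et[u_\tau^2]/\lambda$ is negligible.} Multiply \eqref{eq:k} by $q\one_{D^c}$, and use $D\in\F^0_{\tau'}$, $k\ge0$ and $-q\ln q\le1$. This gives
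\[
a\,\Et\Big[\one_{D^c}\int_{\tau'}^Tu_s^2\dd s\Big]\le\Et[q\one_{D^c}x_T]\le1+\beta\,\E_\Q[\one_{D^c}\|b\|].
\]
By Lemma \ref{lem:typ} and \eqref{eq:avg}, $\Et[\one_{D^c}u_{\tau'}^2]/\lambda$ is negligible, and $\Et[u_{\tau'}^2]\le K\lambda\theta^7$. Now split $u_\tau=\Et_\tau[R_{\tau,\tau'}u_{\tau'}]$ according to $D$ and $D^c$. By the Cauchy--Schwarz inequality, the independence of $v$ and $w$, and \eqref{eq:D},
\[
\Et[u_\tau^2]\le Ke^{-\theta/K}\Et[u_{\tau'}^2]+K\Et[\one_{D^c}u_{\tau'}^2],
\]
which proves the claim.

\textit{Step 2: Comparison of potentials.} Replacing $q$ by $q'$ in \eqref{eq:Gred} does not increase the first term and does not change the second. It lowers $\int_\tau^T\Et[u_t^2]\dd t$ by exactly $\int_\tau^T\Et[(u_t-u'_t)^2]\dd t$. Since $q$ is the minimizer,
\[
\frac a2\int_\tau^T\Et[(u_t-u'_t)^2]\dd t\le x_0u'_0+\frac a2\int_0^\tau\Et[(u'_t)^2]\dd t\le K\big(1+\Et[u_\tau^2]\big).
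\]
By Step 1 and \eqref{eq:avg} for $u-u'$, the quantity $\Et[(u_{\tau'}-u'_{\tau'})^2]/\lambda$ is negligible.

\textit{Step 3: Conclusion.} The variables $u_\tau$ and $u'_\tau$ have the same mean, so
\begin{align*}
\tfrac12\Et[|u_\tau-u'_\tau|]&\le\Et[R_{\tau,\tau'}(u_{\tau'}-u'_{\tau'})^+]\\
&\le K\big(\Pt[D]\,\Et[(u_{\tau'}-u'_{\tau'})^2]\big)^{1/2}+\E_\Q[R_{\tau,T}\one_{D^c}].
\end{align*}
The first term is negligible by Step 2 and \eqref{eq:D}, and the second by Lemma \ref{lem:typ}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:curve}]
By Lemma \ref{lem:typ} and the Cauchy--Schwarz inequality, the contribution of $\mathcal T^c$ to the $\Q$-expectation of any variable bounded by $Ke^{K\|\hat b\|}$ is negligible. We use this fact repeatedly.

Let $F$ be $\F^0_\tau$-measurable, with $|F|\le Ke^{K\|\hat b\|}$. The variables $\Et[F|\mathcal G]$ and $\Et[F^2|\mathcal G]$ are functions of $w_\tau$ bounded by $Ke^{K|\hat w_\tau|}$. We have
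\[
\Et[u_\tau F]=\E_\Q[R_{\tau,T}F],\qquad\Et[u'_\tau F]=\E_\Q\big[R_{\tau,T}\Et[F|\mathcal G]\big].
\]
The same identities for $F^2$ show that $\Et[(u_\tau+u'_\tau)F^2]\le K\theta^6$. By Lemma \ref{lem:proj} and the Cauchy--Schwarz inequality, $\Et[(u_\tau-u'_\tau)F]$ is negligible. Thus, uniformly in such $F$,
\begin{equation}\label{eq:final}
\E_\Q[R_{\tau,T}F]=\E_\Q\big[\one_{\mathcal T}R_{\tau,T}\Et[F|\mathcal G]\big]+o(1).
\end{equation}
Given $\mathcal G$, on $[0,\tau]$, the process $v$ is a Brownian motion and $\hat w$ is an independent Brownian bridge from $0$ to $\hat w_\tau$. On $\mathcal T$, the quantities $R_{\tau,T}-1$, $\hat w_\tau$ and $\|\hat b-\hat b_{\cdot\wedge\tau}\|$ are $O(\theta^{-1/4})$. Taking for $F$ a bounded Lipschitz function of $\hat b_{\cdot\wedge\tau}$ proves the convergence in law.

Since $\alpha_t=\exp(\gamma w_t+\gamma^2t/2)$, we have
\[
\E[\psi_t]=\overline E\,\E_\Q[R_{t,T}/\alpha_t]=\overline Ee^{-\gamma\theta t-\gamma^2t/2}\,\E_\Q[R_{t,T}e^{-\gamma\hat w_t}].
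\]
For $t\le\tau$, apply \eqref{eq:final} to $F=R_{t,\tau}e^{-\gamma\hat w_t}$, for which
\[
\Et[F|\mathcal G]=\exp\Big(\mu(\tau-t)-\gamma\frac t\tau\hat w_\tau+\frac{\gamma^2t(\tau-t)}{2\tau}\Big).
\]
For $t\ge\tau$, we have $R_{t,T}e^{-\gamma\hat w_t}=1+O(\theta^{-1/4})$ on $\mathcal T$. Hence, uniformly in $t\in[0,T]$,
\[
\E_\Q[R_{t,T}e^{-\gamma\hat w_t}]\to\exp\Big(\mu(T-t)+\frac{\gamma^2t(T-t)}{2T}\Big).
\]
This gives the emission curve, and integration in $t$ gives $\E[\Psi]$. Finally, by \eqref{eq:costeq}, $\C(\xi)=\rho(1-\rho)\lambda\,\E_\Q[B^{0,2}_T]/\gamma^*$, and $\E_\Q[B^{0,2}_T]=(\theta+\gamma)T+o(1)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

In the mean-field market of \cite{LT} with a quadratic penalty, green investors reduce expected emissions by raising the state prices of low-emission scenarios, and firms respond by producing more in those scenarios. This response makes the price of a target essentially inversely proportional to its credibility, and it reduces the effect of strong beliefs to a logarithmic scale in the lognormal example. These conclusions rely on three features of the model: the market for common risks is complete, the interest rate is fixed, and firms evaluate the emission penalty under the real-world probability. Our constants are not explicit, and Theorem \ref{thm:curve} is an asymptotic statement, which we do not claim to be accurate at moderate values of $\lambda$. It would be useful to know how much of the price in \eqref{eq:law} can be avoided when short sales are restricted, or when shareholders influence the decisions of firms directly.

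\appendix

\section{Proof of Lemma \ref{lem:exist}}\label{app}

We follow the variational method of \cite{LT}. Up to a constant, $H(\xi)=\E[\xi\ln(\xi/Z^\rho)]$ is a relative entropy. It is therefore bounded below and strictly convex on its domain, and its sublevel sets are weakly compact in $L^1$. The functional $L$ is nonnegative and convex. It is lower semicontinuous in $L^1$ by Fatou's lemma, and hence weakly lower semicontinuous. By (A) and (C$_\kappa$), $G$ is finite at every density bounded by a multiple of $Z^\rho$. Thus $G$ has a unique minimizer $\xi$.

Let $X$ be the associated dividend. By Lemma \ref{lem:elem}(a), whose proof does not use the present lemma, $\E[X]$ and $\E[\xi X]$ are finite. Let $\hat\xi$ be the right-hand side of \eqref{eq:FP}. It is positive and bounded by a multiple of $Z^\rho$, so it is admissible and $G(\hat\xi)<\infty$. By convexity of $c^*$ and monotone convergence,
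\[
\lim_{\delta\downarrow0}\delta^{-1}\big(L(\xi+\delta(\hat\xi-\xi))-L(\xi)\big)=\E[(\hat\xi-\xi)X].
\]
The minimality of $\xi$ and the convexity of $H$ then give
\[
0\le H(\hat\xi)-H(\xi)+\gamma^*\E[(\hat\xi-\xi)X]=-\E[\xi\ln(\xi/\hat\xi)].
\]
Hence $\xi=\hat\xi$, and $\xi$ is an equilibrium.

Conversely, let $\xi$ be an equilibrium with dividend $X$, and let $\xi'$ be a density with $G(\xi')<\infty$. By convexity of $c^*$, we have $L(\xi')-L(\xi)\ge\E[(\xi'-\xi)X]$. Together with \eqref{eq:FP}, this gives $G(\xi')-G(\xi)\ge\E[\xi'\ln(\xi'/\xi)]\ge0$. So $\xi$ is the minimizer. \qed

\end{document}
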